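\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\begin{document}

\title[Optimal design of fractured media: a short proof]
{A Short Proof of the Relaxation Theorem for the Optimal Design of Fractured Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
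We give a short proof of the integral representation found by Matias, Morandotti, and Zappale for the relaxed energy of a two-component fractured medium undergoing a structured deformation. For the lower bound, two applications of the coarea formula turn blown-up sequences into competitors for the cell problems. For the upper bound, finitely many rescaled competitors are glued together. The argument uses only textbook facts on measures and $BV$ functions. It also shows that two of the original hypotheses, the subadditivity of the crack densities and the Lipschitz condition on the interface density, can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Optimal design problems for two materials often have no solution, because finer and finer mixtures lower the energy \cite{KS}. Ambrosio and Buttazzo \cite{AB} excluded such mixtures by penalizing the area of the interface. Matias, Morandotti, and Zappale \cite{MMZ} combined this penalization with the structured deformations of Del Piero and Owen \cite{DO}, in the variational form due to Choksi and Fonseca \cite{CF}. In their model both components may crack, and microscopic cracks may diffuse through the body.

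Let $\Omega\subset\R^N$ be bounded and open. A design $\chi\in BV(\Omega;\{0,1\})$ and a deformation $u\in SBV(\Omega;\R^d)$ have the energy
\begin{equation}\label{energy}
\begin{split}
F(\chi,u):={}&\sum_{i=0}^1\bigg(\int_{\{\chi=i\}}W^i(\nabla u)\,\de x
+\int_{\{\chi=i\}\cap S(u)}g_1^i([u],\nu)\,\de\cH^{N-1}\bigg)\\
&+\int_{S(\chi)\cap S(u)}g_2(\chi^+,\chi^-,u^+,u^-,\nu)\,\de\cH^{N-1}+|D\chi|(\Omega),
\end{split}
\end{equation}
where $\{\chi=i\}$ is the set of points of $\Omega$ at which component $i$ has density one. For $G\in L^1(\Omega;\R^{d\times N})$ the relaxed energy is
\begin{equation}\label{relaxed}
\begin{split}
\cF(\chi,u,G):=\inf\Big\{&\liminf_{n\to\infty}F(\chi_n,u_n):\
\chi_n\in BV(\Omega;\{0,1\}),\ u_n\in SBV(\Omega;\R^d),\\
&\chi_n\wsto\chi\text{ in }BV,\quad u_n\to u\text{ in }L^1,\quad
\nabla u_n\wto G\text{ in }L^p\Big\},
\end{split}
\end{equation}
where $p>1$ and $\inf\emptyset=+\infty$. The main theorem of \cite{MMZ}, Theorem~\ref{main} below, expresses $\cF$ as the sum of a bulk and a surface integral, whose densities $H$ and $\gamma$ are given by cell formulas.

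The proof in \cite{MMZ}, which is the only one we know, first shows that the localized relaxed energy is a measure. Its densities are then computed by the blow-up method of Fonseca and M\"uller \cite{FM1,FM2}, with the help of Alberti's theorem on gradients \cite{Al}, Chacon's biting lemma, and truncation in $L^\infty$. The interfacial upper bound is reduced to two-valued functions and then to polyhedral interfaces, and a last step treats unbounded $u$.

Recent work on structured deformations \cite{BMZ1,BMZ2,DZ,DF} uses instead the global method of Bouchitt\'e, Fonseca, and Mascarenhas \cite{BFM}. There one proves the measure property and an abstract representation theorem, and afterwards identifies the abstract densities with the cell formulas. These results assume matching upper and lower growth bounds. For \eqref{energy} no lower bound on $g_2$ is available except $g_2\ge0$, so that bounded energy does not even imply bounded $|Du|(\Omega)$.

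The proof given here works with $F$ alone and needs no preliminary information on $\cF$. It consists of three constructions.
\begin{itemize}
\item[(i)] At a bulk point we keep the blown-up pair $(\chi_n,u_n)$ only where it lies within a small distance $t$ of its limit, with $t$ selected by the coarea formula. Since $t<1$, this cut removes the minority component together with its interface. The same cut imposes the boundary condition.
\item[(ii)] At a jump point we round the values of the deformation to a fine lattice. This removes the gradient and opens no new crack on the interface between the components.
\item[(iii)] A recovery sequence for arbitrary $(\chi,u,G)$ is obtained by placing rescaled cell competitors in finitely many disjoint cubes and rounding $u$ on the small set that remains.
\end{itemize}

Each construction has a precedent. The selection of a level by logarithmic averaging in (i) comes from \cite{FM1}; see also Larsen \cite{L} for truncations in $BV$. The rounding in (ii) goes back to Ambrosio \cite[Theorem 3.3]{A}, and our version is close to that of Conti, Focardi, and Iurlano \cite[Proposition 2.1]{CFI}. Gluing almost minimizers over a fine cover, as in (iii), is the idea behind \cite{BFM}, and was adapted to structured deformations in \cite{BMZ1}. Our contribution is to apply these devices directly to the pair $(\chi,u)$ and to the unrelaxed energy, where they replace all the steps of \cite{MMZ} listed above except the blow-up itself. We prove all three in full.

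Section~\ref{prelim} lists the standard results that we quote. Section~\ref{statement} contains the hypotheses and the theorem. Four lemmas are proved in Section~\ref{aux}, and the theorem in Section~\ref{proof}.

\section{Preliminaries}\label{prelim}

\subsection{Notation}
\begin{itemize}
\item[-] $U\subset\R^N$ is a bounded open set, $\one_K$ is the characteristic function of $K$, and $\cS^{N-1}$ is the unit sphere;
\item[-] $Q:=(-\frac12,\frac12)^N$ and $Q_\nu:=R_\nu Q$, where $\nu\mapsto R_\nu\in O(N)$ is a Borel map on $\cS^{N-1}$ with $R_\nu e_N=\nu$ (the choice is irrelevant, see Remark~\ref{rem});
\item[-] for vectors $z,z'$, the function $w_{z,z',\nu}(y)$ equals $z$ if $y\cdot\nu>0$ and $z'$ otherwise;
\item[-] $C$ denotes constants depending only on $N$, $d$, $p$, and the densities in \eqref{energy}.
\end{itemize}

\subsection{Measure theory}
Let $\lambda$ be a finite positive Radon measure on $\Omega$.

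\begin{theorem}[Besicovitch; {\cite[Theorem 2.22, Corollary 2.23]{AFP}}]\label{besicovitch}
Let $\mu$ be a finite, possibly vector-valued, Radon measure on $\Omega$, and let $h$ be the density of its absolutely continuous part with respect to $\lambda$. For $\lambda$-a.e.\ $x$ we have $|\mu-h(x)\lambda|(B_r(x))=o(\lambda(B_r(x)))$ as $r\to0$.
\end{theorem}

\begin{theorem}[Morse \cite{M}; {\cite[Theorem 1.147]{FL}}]\label{morse}
Consider a family of closed cubes in $\Omega$, of any orientations, such that $\lambda$-a.e.\ point is the center of arbitrarily small members of the family. Then an at most countable disjoint subfamily covers $\lambda$-almost all of $\Omega$.
\end{theorem}

\subsection{BV functions}
For $w\in BV(U;\R^l)$ we write $S(w)$ for the jump set, $\nu$ for a Borel choice of its normal, $w^\pm$ for the one-sided limits, and $[w]:=w^+-w^-$. The space $SBV$ consists of those $w$ for which the singular part of $Dw$ is $D^sw=[w]\otimes\nu\,\cH^{N-1}\res S(w)$. We use the following facts from \cite[Chapters 2--4]{AFP}.

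The space $SBV$ is closed in the $BV$ norm. If $\Phi$ is $1$-Lipschitz, then $|D(\Phi\circ w)|\le|Dw|$ as measures. The set $S(w)$ is countably $\cH^{N-1}$-rectifiable. On any oriented countably $\cH^{N-1}$-rectifiable set $T$, the function $w$ has one-sided traces $w^\pm$, and $Dw\res T=[w]\otimes\nu\,\cH^{N-1}\res T$. If $w\in SBV$, then as $r\to0$
\begin{equation}\label{bulkpoint}
\int_{x+rQ}|w(y)-w(x)-\nabla w(x)(y-x)|\,\de y=o(r^{N+1}),\qquad
\frac{|D^sw|(x+rQ)}{r^N}\to0
\end{equation}
for $\cL^N$-a.e.\ $x$. For $\cH^{N-1}$-a.e.\ $x\in S(w)$, with $\nu=\nu(x)$,
\begin{equation}\label{jumppoint}
\begin{gathered}
\int_{x+rQ_\nu}|w(y)-w_{w^+(x),w^-(x),\nu}(y-x)|\,\de y=o(r^N),\\
r^{1-N}|D^sw|(x+rQ_\nu)\to|[w](x)|;
\end{gathered}
\end{equation}
see \cite[Theorems 2.83, 3.78, and 3.83]{AFP}. Finally, Fubini's theorem gives, for Borel $f\ge0$,
\begin{equation}\label{fubini}
\int_0^\varrho\int_{\partial(x+rQ_\nu)}f\,\de\cH^{N-1}\,\de r=2\int_{x+\varrho Q_\nu}f\,\de y,
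\end{equation}
and likewise for $Q$. In particular, for a.e.\ $r$, $\cH^{N-1}$-a.e.\ point of $\partial(x+rQ_\nu)$ is a Lebesgue point of $w$, so both traces of $w$ there agree with $w$. Cubes selected by means of \eqref{fubini} are always taken with this property.

\subsection{Sets of finite perimeter}
We write $P(K;U):=|D\one_K|(U)$. For $f\in BV(U)$ and Borel $Z\subset U$, the coarea formula \cite[Theorem 3.40]{AFP} reads
\begin{equation}\label{coarea}
|Df|(Z)=\int_\R|D\one_{\{f\ge t\}}|(Z)\,\de t .
\end{equation}
Let $P(K;U)<\infty$. Denote by $K^1$ and $K^0$ the sets of points of $U$ where $K$ has density $1$ and $0$, and put $\partial^*K:=U\setminus(K^0\cup K^1)$. Then $\cH^{N-1}(\partial^*K)=P(K;U)$, and a $BV$ function $w$ has inner and outer traces $w^{\tin}$, $w^{\tout}$ on $\partial^*K$.

\begin{theorem}[{\cite[Theorem 3.84]{AFP}}]\label{paste}
Let $w_1,w_2\in SBV(U;\R^l)$ and $P(K;U)<\infty$, and let $|w_1^{\tin}-w_2^{\tout}|$ be $\cH^{N-1}$-integrable on $\partial^*K$. Then $w:=w_1\one_K+w_2\one_{U\setminus K}$ belongs to $SBV(U;\R^l)$ and, with $\nu_K$ the inner normal,
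\[
Dw=Dw_1\res K^1+Dw_2\res K^0+(w_1^{\tin}-w_2^{\tout})\otimes\nu_K\,\cH^{N-1}\res\partial^*K .
\]
\end{theorem}

If $K$ is a finite union of open cubes with disjoint closures in $U$, it is enough that $w_1\in SBV(K;\R^l)$. Indeed, its extension by zero is in $SBV$ by the trace theorem \cite[Theorem 3.87, Corollary 3.89]{AFP}.

\section{Statement of the problem and main result}\label{statement}

For $i\in\{0,1\}$ let $W^i\colon\R^{d\times N}\to[0,+\infty)$ and $g_1^i\colon\R^d\times\cS^{N-1}\to[0,+\infty)$ be continuous. Let $g_2\colon\{0,1\}^2\times(\R^d)^2\times\cS^{N-1}\to[0,+\infty)$ be continuous at the points $(a,b,\xi,\zeta,\nu)$ with $a\ne b$ and $\xi\ne\zeta$, which are the only ones entering \eqref{energy}. We keep the numbering of \cite{MMZ} and assume that, for some $p>1$ and $c,C>0$ and for all values of the arguments,
\begin{itemize}
\item[$(H_1)$] $W^i(A)\ge c|A|^p$ and $|W^i(A)-W^i(A')|\le C|A-A'|(1+|A|^{p-1}+|A'|^{p-1})$;
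\item[$(H_2)$] $c|\xi|\le g_1^i(\xi,\nu)\le C|\xi|$;
\item[$(H_3)$] $g_1^i(t\xi,\nu)=t\,g_1^i(\xi,\nu)$ for $t>0$;
\item[$(H_5)$] $g_2(a,b,\xi,\zeta,\nu)\le C(1+|a-b|+|\xi-\zeta|)$;
\item[$(H_6)$] $g_2(a,b,\xi,\zeta,\nu)=g_2(b,a,\zeta,\xi,-\nu)$.
\end{itemize}
It is understood, as it is implicitly in \cite{MMZ}, that $g_1^i(\xi,\nu)=g_1^i(-\xi,-\nu)$. This identity and $(H_6)$ serve only to make \eqref{energy} independent of the orientation of the jump sets. We do not assume the subadditivity $(H_4)$ of $g_1^i$ or the Lipschitz condition $(H_7)$ on $g_2$ required in \cite{MMZ}.

We regard $w=(\chi,u)$ as a single function in
\[
X(U):=BV(U;\{0,1\})\times SBV(U;\R^d)\subset SBV(U;\R^{1+d}).
\]
For $z=(a,\xi)$ and $z'=(b,\zeta)$ in $\{0,1\}\times\R^d$ put
\[
\psi(z,z',\nu):=\begin{cases}
|a-b|&\text{if }\xi=\zeta,\\
g_1^a(\xi-\zeta,\nu)&\text{if }\xi\ne\zeta,\ a=b,\\
1+g_2(a,b,\xi,\zeta,\nu)&\text{if }\xi\ne\zeta,\ a\ne b.
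\end{cases}
\]
For fixed $a,b$, this function is continuous on $\{\xi\ne\zeta\}$ and constant on $\{\xi=\zeta\}$. By $(H_2)$ and $(H_5)$,
\begin{equation}\label{growth}
0\le\psi(z,z',\nu)\le C|z-z'| .
\end{equation}
For $w\in X(U)$ and Borel $V\subset U$ define the measures
\begin{gather*}
E^s(w;V):=\int_{V\cap S(w)}\psi(w^+,w^-,\nu)\,\de\cH^{N-1},\\
E(w;V):=\int_VW^{\chi}(\nabla u)\,\de x+E^s(w;V).
\end{gather*}
Thus $E^s$ collects all the surface terms of \eqref{energy}, including the perimeter, and $F(\chi,u)=E(w;\Omega)$. Moreover,
\begin{equation}\label{coercive}
c\int_V|\nabla u|^p\,\de x+|D\chi|(V)\le E(w;V).
\end{equation}
If $w_1,w_2\in X(U)$ in Theorem~\ref{paste}, then $w$ has the same one-sided limits as $w_1$ on $K^1$ and as $w_2$ on $K^0$. Hence \eqref{growth} gives
\begin{equation}\label{glue}
E(w;U)\le E(w_1;K^1)+E(w_2;K^0)+C\int_{\partial^*K}|w_1^{\tin}-w_2^{\tout}|\,\de\cH^{N-1},
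\end{equation}
and the same inequality holds for $E^s$.

\begin{theorem}[{cf.\ \cite[Theorem 3.3]{MMZ}}]\label{main}
Under the hypotheses above, for every $w=(\chi,u)\in X(\Omega)$ and every $G\in L^1(\Omega;\R^{d\times N})$,
\begin{equation}\label{rep}
\cF(\chi,u,G)=\int_\Omega H(\chi,\nabla u,G)\,\de x+\int_{S(w)}\gamma(w^+,w^-,\nu)\,\de\cH^{N-1},
\end{equation}
where
\begin{align*}
H(i,A,B):=\inf\Big\{&E((i,v);Q):\ v\in SBV(Q;\R^d),\ |\nabla v|\in L^p(Q),\\
&\qquad v(y)=Ay\text{ on }\partial Q,\ \int_Q\nabla v\,\de y=B\Big\},\\
\gamma(z,z',\nu):=\inf\Big\{&E^s(\bar w;Q_\nu):\ \bar w=(\bar\chi,v)\in X(Q_\nu),\\
&\qquad \bar w=w_{z,z',\nu}\text{ on }\partial Q_\nu,\ \nabla v=0\ \cL^N\text{-a.e.}\Big\}.
\end{align*}
\end{theorem}

Boundary values are meant as traces. These are the densities of \cite{MMZ}, where $\gamma((a,\xi),(b,\zeta),\nu)$ is written $\gamma(a,b,\xi,\zeta,\nu)$.

\begin{remark}\label{rem}
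(a) Formula \eqref{rep}, applied on a ball to $w=w_{z,z',\nu}$ and $G=0$, shows that $\gamma(z,z',\nu)$ does not depend on the choice of $Q_\nu$.

(b) We use the full formula for $\gamma$ on all of $S(w)$. The reduction to one component on $S(u)\setminus S(\chi)$ proposed in \cite[Remark 3.4]{MMZ} is not part of the theorem, and it can fail. For instance, let $N=d=1$, $g_1^0(\xi,\nu)=2|\xi|$, and $g_1^1(\xi,\nu)=|\xi|$. A jump $\xi$ costs $2|\xi|$ in component $0$ alone, but at most $2+|\xi|$ if it may be placed inside a layer of component $1$.
\end{remark}

\section{Auxiliary results}\label{aux}

The first lemma shows, in particular, that the integrals in \eqref{rep} are defined.

\begin{lemma}\label{densities}
The function $H$ is finite and continuous, and $H(i,A,B)\ge c|B|^p$. The function $\gamma$ is finite and Borel.
\end{lemma}

\begin{proof}
The lower bound follows from $(H_1)$ and Jensen's inequality. Let $\delta:=|A-A'|+|B-B'|\le1$ and let $v$ be admissible for $H(i,A,B)$. Choose $s\in(\frac12,1)$ with $|Dv|(\partial(sQ))=0$. Then
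\[
v'(y):=v(y)+(A'-A)y+s^{-N}\one_{sQ}(y)\,(B'-B-A'+A)y
\]
is admissible for $H(i,A',B')$. It has the jumps of $v$, together with a jump of size at most $C\delta$ on $\partial(sQ)$. Since $|\nabla v'-\nabla v|\le C\delta$, condition $(H_1)$ gives $W^i(\nabla v')\le W^i(\nabla v)+C\delta(1+W^i(\nabla v))$. Therefore
\[
1+H(i,A',B')\le(1+C\delta)(1+H(i,A,B)).
\]
As $H(i,0,0)\le W^i(0)$, the function $H$ is finite and continuous.

The function $\gamma$ is finite because $w_{z,z',\nu}$ is admissible. Fix $a,b$. For $R\in O(N)$, let $\Gamma(\xi,\zeta,R)$ be the infimum defining $\gamma((a,\xi),(b,\zeta),Re_N)$, taken on the cube $RQ$. It suffices to show that the restrictions of $\Gamma$ to $\{\xi\ne\zeta\}$ and to $\{\xi=\zeta\}$ are upper semicontinuous. Let $(\xi_k,\zeta_k,R_k)\to(\xi,\zeta,R)$ within one of these sets. There are affine maps $L_k$ of $\R^d$, tending to the identity, with $L_k(\xi)=\xi_k$ and $L_k(\zeta)=\zeta_k$. If $(\bar\chi,v)$ is admissible for $\Gamma(\xi,\zeta,R)$, then $(\bar\chi,L_k\circ v)\circ RR_k^{-1}$ is admissible for $\Gamma(\xi_k,\zeta_k,R_k)$. Its surface energy tends to that of $(\bar\chi,v)$, by \eqref{growth} and dominated convergence.
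\end{proof}

Next we remove the gradient of a deformation by rounding its values, following \cite{A,CFI}.

\begin{lemma}\label{round}
Let $w=(\chi,u)\in X(U)$, let $V\subset U$ be Borel, and let $\eta>0$. There is $\hat w=(\chi,\hat u)\in X(U)$ with $\nabla\hat u=0$, $\|\hat u-u\|_{L^\infty}\le\eta$, and
\[
E^s(\hat w;V)\le E^s(w;V)+C\int_V|\nabla u|\,\de x+C\eta .
\]
\end{lemma}

\begin{proof}
Let $T:=\{x\in V\cap S(w):|[w](x)|\ge\kappa\}$, with $\kappa\in(0,1)$ so small that $|D^su|(V\setminus T)\le\eta$. Then $\cH^{N-1}(T)<\infty$, and $T$ contains $\cH^{N-1}$-almost all of $V\cap S(\chi)$. For $\delta,\tau\in(0,1)$ and $j=1,\dots,d$ set
\begin{equation}\label{series}
u_j^{\delta,\tau}:=\delta\Big\lfloor\frac{u_j}\delta+\tau\Big\rfloor
=\delta\sum_{\ell\ge1}\one_{\{u_j\ge\delta(\ell-\tau)\}}-\delta\sum_{\ell\le0}\one_{\{u_j<\delta(\ell-\tau)\}},
\end{equation}
and let $\rho_{\delta,\tau}:=\delta\sum_j\sum_{\ell\in\mathbb Z}|D\one_{\{u_j\ge\delta(\ell-\tau)\}}|$. By \eqref{coarea},
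\[
\int_0^1\rho_{\delta,\tau}(Z)\,\de\tau=\sum_j|Du_j|(Z)\le d\,|Du|(Z)\qquad\text{for every Borel }Z\subset U .
\]
Since $|Du|(S(\chi)\setminus S(u))=0$, for each $\delta$ we can choose $\tau$ with
\[
\rho_{\delta,\tau}(U)<\infty,\qquad
\rho_{\delta,\tau}(S(\chi)\setminus S(u))=0,\qquad
\rho_{\delta,\tau}(V\setminus T)\le d\,|Du|(V\setminus T):
\]
the first two conditions hold for a.e.\ $\tau$, and the third on a set of positive measure. Write $u^\delta:=u^{\delta,\tau}$ and $w^\delta:=(\chi,u^\delta)$. The series \eqref{series} converge in the $BV$ norm. Hence $u^\delta\in SBV$, $\nabla u^\delta=0$, and $|Du^\delta|\le\rho_{\delta,\tau}$. By \eqref{growth},
\[
E^s(w^\delta;V\setminus T)\le C|Du|(V\setminus T)\le C\int_V|\nabla u|\,\de x+C\eta .
\]

We have $|u^\delta-u|\le\sqrt d\,\delta$, and the same bound holds for the traces on $T$. Let $\delta\to0$ along a sequence. At $\cH^{N-1}$-a.e.\ point of $T\cap S(u)$, the surface integrand of $w^\delta$ tends to that of $w$ by continuity. At $\cH^{N-1}$-a.e.\ point of $T\setminus S(u)$ neither $u$ nor $u^\delta$ jumps, so both integrands equal $1$. The integrands are bounded by $C(1+|[u]|)$, which is integrable on $T$. Thus $E^s(w^\delta;T)\to E^s(w;T)$, and we take $\hat w:=w^\delta$ with $\delta$ small.
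\end{proof}

The last two lemmas compare sequences in a unit cube with the cell problems.

\begin{lemma}\label{bulkcell}
Let $w_k=(\chi_k,v_k)\in X(Q)$ converge in $L^1$ to $w_0(y):=(i,Ay)$. Suppose that $\int_Q\nabla v_k\,\de y\to B$ and $\sup_k|D\chi_k|(Q)<\infty$. Then
\[
H(i,A,B)\le\liminf_{k\to\infty}E(w_k;Q\setminus S(\chi_k)).
\]
\end{lemma}

\begin{proof}
We may assume that the energies on the right are bounded and converge. By $(H_1)$ and $(H_2)$, both $\|\nabla v_k\|_{L^p}$ and $|Dv_k|(Q\setminus S(\chi_k))$ are bounded. Put $f_k:=\min\{1,|w_k-w_0|\}$. The jumps of $f_k$ are at most $1$, so
\[
|Df_k|(Q)\le|D(w_k-w_0)|(Q\setminus S(\chi_k))+\cH^{N-1}(S(\chi_k))\le\Lambda
\]
with $\Lambda$ independent of $k$. For large $k$ choose $\eps_k\in(0,1)$ with $\eps_k\to0$ and $\|f_k\|_{L^1}\le\eps_k^3$. The integral of $1/t$ over $(\eps_k^2,\eps_k)$ is $|\log\eps_k|$, so \eqref{coarea} yields $t_k\in(\eps_k^2,\eps_k)$ with
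\[
t_k\,P(\{f_k<t_k\};Q)\le\Lambda/|\log\eps_k| .
\]
The set $K_k:=\{f_k<t_k\}\cap(1-\eps_k)Q$ then satisfies
\begin{equation}\label{cut}
\cL^N(Q\setminus K_k)\le(1+N)\eps_k\to0,\qquad
t_kP(K_k;Q)\le\frac{\Lambda}{|\log\eps_k|}+2N\eps_k\to0 .
\end{equation}

On $K_k$ we have $|w_k-w_0|<t_k<1$. Consequently $\chi_k=i$ on $K_k$, the set $K_k^1$ does not meet $S(\chi_k)$, and $|w_k^{\tin}-w_0|\le t_k$ on $\partial^*K_k$. The function equal to $w_k$ on $K_k$ and to $w_0$ elsewhere therefore has the form $(i,\tilde v_k)$, with $\tilde v_k$ admissible for $H(i,A,B_k)$, where
\[
B_k:=\int_Q\nabla v_k\,\de y+\int_{Q\setminus K_k}(A-\nabla v_k)\,\de y .
\]
By \eqref{glue},
\[
H(i,A,B_k)\le E(w_k;Q\setminus S(\chi_k))+W^i(A)\,\cL^N(Q\setminus K_k)+Ct_kP(K_k;Q).
\]
Since $p>1$, H\"older's inequality gives $B_k\to B$. We conclude by \eqref{cut} and the continuity of $H$.
\end{proof}

\begin{lemma}\label{jumpcell}
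Let $w_k=(\chi_k,v_k)\in X(Q_\nu)$ converge in $L^1$ to $w_0:=w_{z,z',\nu}$, and let $\nabla v_k\to0$ in $L^1$. Then
\[
\gamma(z,z',\nu)\le\liminf_{k\to\infty}E^s(w_k;Q_\nu).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{round} with $\eta=1/k$, we may assume that $\nabla v_k=0$. For large $k$ choose $\eps_k\in(0,1)$ with $\eps_k\to0$ and $\|w_k-w_0\|_{L^1}\le\eps_k^2$. By \eqref{fubini} there is $s_k\in(1-\eps_k,1)$ with $\int_{\partial(s_kQ_\nu)}|w_k-w_0|\,\de\cH^{N-1}\le2\eps_k$. The function equal to $w_k$ in $s_kQ_\nu$ and to $w_0$ elsewhere is admissible for $\gamma(z,z',\nu)$. By \eqref{glue},
\[
\gamma(z,z',\nu)\le E^s(w_k;Q_\nu)+E^s(w_0;Q_\nu\setminus s_kQ_\nu)+C\eps_k ,
\]
and the last two terms tend to zero.
\end{proof}

\section{Proof of the main result}\label{proof}

If $G\notin L^p$, no sequence is admissible in \eqref{relaxed}, and both sides of \eqref{rep} are infinite by Lemma~\ref{densities}. From now on $w=(\chi,u)\in X(\Omega)$ and $G\in L^p(\Omega;\R^{d\times N})$ are fixed.

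\subsection{Localization}
We introduce a common notation for bulk points and jump points. For $\cL^N$-a.e.\ $x\in\Omega\setminus S(w)$ put
\begin{gather*}
m:=N,\qquad Q(x,r):=x+rQ,\qquad \theta(x):=1,\\
w_x(y):=\big(\chi(x),u(x)+\nabla u(x)(y-x)\big),\qquad e(x):=H(\chi(x),\nabla u(x),G(x)).
\end{gather*}
For $x\in S(w)$, with $\nu=\nu(x)$, put
\begin{gather*}
m:=N-1,\qquad Q(x,r):=x+rQ_\nu,\qquad \theta(x):=|[w](x)|,\\
w_x(y):=w_{w^+(x),w^-(x),\nu}(y-x),\qquad e(x):=\gamma(w^+(x),w^-(x),\nu).
\end{gather*}
Consider on $\Omega$ the measures
\[
\sigma:=\cL^N+\cH^{N-1}\res S(w),\qquad \lambda:=\theta\sigma=\cL^N+|D^sw| .
\]
They have the same null sets, and $\lambda$ is finite. The right-hand side of \eqref{rep} is $\int_\Omega e\,\de\sigma$. By \eqref{bulkpoint} and \eqref{jumppoint}, for $\sigma$-a.e.\ $x$,
\begin{equation}\label{blow}
\int_{Q(x,r)}|w-w_x|\,\de y=o(r^{m+1}),\qquad r^{-m}\lambda(Q(x,r))\to\theta(x)>0 .
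\end{equation}
In particular $\lambda(B_r(x))=O(r^m)$. Hence Theorem~\ref{besicovitch} gives, for every finite Radon measure $\mu$ on $\Omega$,
\begin{equation}\label{diff}
r^{-m}\mu(Q(x,r))\to\frac{\de\mu}{\de\sigma}(x)\qquad\text{for $\sigma$-a.e.\ }x,
\end{equation}
where $\de\mu/\de\sigma$ is the (finite) density of the absolutely continuous part. For $\mu\ge0$ the same holds with closed cubes, by monotonicity in $r$. Taking $\mu=G\cL^N$ we obtain, for $\sigma$-a.e.\ $x$,
\begin{equation}\label{meanG}
r^{-m}\int_{Q(x,r)}G\,\de y\to
\begin{cases}G(x)&\text{if }x\notin S(w),\\ 0&\text{if }x\in S(w).\end{cases}
\end{equation}

\subsection{Lower bound}
Let $w_n=(\chi_n,u_n)$ be admissible in \eqref{relaxed}, with $\liminf_nE(w_n;\Omega)<\infty$. After passing to a subsequence, the lower limit is a limit and the measures $E(w_n;\cdot)$ converge weakly* in $\Omega$ to a finite measure $\mu$. Since $\mu(\Omega)\le\lim_nE(w_n;\Omega)$, the inequality ``$\ge$'' in \eqref{rep} follows once we show that
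\begin{equation}\label{lower}
e(x)\le\frac{\de\mu}{\de\sigma}(x)
\end{equation}
at every $x$ where \eqref{blow}, \eqref{diff}, and \eqref{meanG} hold.

Fix such a point, let $r_k\to0$, and write $Q_k:=Q(x,r_k)\subset\subset\Omega$. For fixed $k$ we have $\limsup_nE(w_n;Q_k)\le\mu(\overline{Q_k})$, while $w_n\to w$ in $L^1$ and $\nabla u_n\wto G$. We can therefore pick a subsequence, now indexed by $k$, such that
\begin{gather}
\limsup_{k\to\infty}r_k^{-m}E(w_k;Q_k)\le\frac{\de\mu}{\de\sigma}(x),\label{diag1}\\
\int_{Q_k}|w_k-w_x|\,\de y=o(r_k^{m+1}),\qquad\int_{Q_k}(\nabla u_k-G)\,\de y=o(r_k^m).\label{diag2}
\end{gather}

\subsubsection{Bulk}
Let $x\notin S(w)$. Define $\tilde w_k=(\tilde\chi_k,v_k)\in X(Q)$ by
\[
\tilde\chi_k(y):=\chi_k(x+r_ky),\qquad v_k(y):=\frac{u_k(x+r_ky)-u(x)}{r_k}.
\]
By \eqref{diag2} and \eqref{meanG}, $\tilde w_k$ converges in $L^1$ to $y\mapsto(\chi(x),\nabla u(x)y)$, and $\int_Q\nabla v_k\,\de y\to G(x)$. By \eqref{coercive} and \eqref{diag1}, $|D\tilde\chi_k|(Q)\le r_k^{1-N}E(w_k;Q_k)\to0$. Away from $S(\chi_k)$ the energy involves only $W^i$ and $g_1^i$, so $(H_3)$ gives
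\[
E(\tilde w_k;Q\setminus S(\tilde\chi_k))=r_k^{-N}E(w_k;Q_k\setminus S(\chi_k)).
\]
Now \eqref{lower} follows from Lemma~\ref{bulkcell} and \eqref{diag1}.

\subsubsection{Interfacial}
Let $x\in S(w)$. Define $\tilde w_k=(\tilde\chi_k,v_k)\in X(Q_\nu)$ by $\tilde w_k(y):=w_k(x+r_ky)$. By \eqref{diag2}, $\tilde w_k\to w_{w^+(x),w^-(x),\nu}$ in $L^1$. H\"older's inequality, \eqref{coercive}, and \eqref{diag1} give
\[
\int_{Q_\nu}|\nabla v_k|\,\de y\le r_k\Big(r_k^{-N}\int_{Q_k}|\nabla u_k|^p\,\de y\Big)^{1/p}=O\big(r_k^{1-1/p}\big)\to0 .
\]
Since $E^s(\tilde w_k;Q_\nu)=r_k^{1-N}E^s(w_k;Q_k)$, inequality \eqref{lower} follows from Lemma~\ref{jumpcell} and \eqref{diag1}.

\subsection{Upper bound}
We may assume that $\int_\Omega e\,\de\sigma<\infty$. Fix $\eps\in(0,1)$, and let $x$ satisfy \eqref{blow}, \eqref{meanG}, and \eqref{diff} for $\mu=e\sigma$. We construct functions $w_{x,r}=(\chi_{x,r},u_{x,r})\in X(Q(x,r))$ whose trace on $\partial Q(x,r)$ is $w_x$. The cell competitor is chosen before $r$, and the $O$-terms below may depend on it.

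\subsubsection{Bulk}
If $x\notin S(w)$, take $v$ admissible for $H(\chi(x),\nabla u(x),G(x))$ with $E((\chi(x),v);Q)<e(x)+\eps\theta(x)$, and set
\[
w_{x,r}(y):=\Big(\chi(x),\,u(x)+r\,v\Big(\frac{y-x}r\Big)\Big).
\]
By $(H_3)$ its energy is $r^NE((\chi(x),v);Q)$. The mean of $\nabla u_{x,r}$ is $G(x)$, and $\|w_{x,r}-w_x\|_{L^1(Q(x,r))}=O(r^{N+1})$.

\subsubsection{Interfacial}
If $x\in S(w)$, take $\bar w$ admissible for $\gamma(w^+(x),w^-(x),\nu)$ with $E^s(\bar w;Q_\nu)<e(x)+\eps\theta(x)$, and set
\[
w_{x,r}(y):=\bar w\Big(\frac{y-x}r\Big).
\]
Here $\nabla u_{x,r}=0$, the energy is $r^{N-1}E^s(\bar w;Q_\nu)+O(r^N)$, and $\|w_{x,r}-w_x\|_{L^1(Q(x,r))}=O(r^N)$.

\medskip
In both cases, dividing by $r^m$ and using \eqref{blow}--\eqref{meanG}, we find that for all small $r$
\begin{gather}
E(w_{x,r};Q(x,r))\le\int_{Q(x,r)}e\,\de\sigma+\eps\lambda(Q(x,r)),\label{good1}\\
\int_{Q(x,r)}|w_{x,r}-w|\,\de y+\bigg|\int_{Q(x,r)}(\nabla u_{x,r}-G)\,\de y\bigg|\le\eps\lambda(Q(x,r)).\label{good2}
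\end{gather}
Furthermore, there are arbitrarily small $r$ with
\begin{equation}\label{good3}
\int_{\partial Q(x,r)}|w_x-w^{\tout}|\,\de\cH^{N-1}\le\eps\lambda(Q(x,r)).
\end{equation}
Indeed, by \eqref{fubini} and \eqref{blow}, the integral of the left-hand side over $r\in(0,\varrho)$ is $o(\varrho^{m+1})$, whereas that of the right-hand side is asymptotic to $\eps\theta(x)\varrho^{m+1}/(m+1)$.

\subsection{Completion of the proof of Theorem \ref{main}}
Apply Theorem~\ref{morse} to the closures of all cubes $Q(x,r)\subset\subset\Omega$ that have diameter less than $\eps$ and satisfy \eqref{good1}--\eqref{good3}. We obtain finitely many such cubes $Q_j=Q(x_j,r_j)$, with disjoint closures, for which $V:=\Omega\setminus\bigcup_j\overline{Q_j}$ satisfies
\begin{equation}\label{rest}
\lambda(V)+\int_V(|\nabla u|+|G|)\,\de x\le\eps .
\end{equation}
Choose $\eta>0$ with $\eta\big(1+\cL^N(\Omega)+\sum_j\cH^{N-1}(\partial Q_j)\big)\le\eps$, and let $\hat w\in X(\Omega)$ be given by Lemma~\ref{round} for $w$, $V$, and $\eta$. Since $\nabla\hat u=0$, that lemma, \eqref{growth}, and \eqref{rest} give $E(\hat w;V)\le C\eps$. Define $w_\eps=(\chi_\eps,u_\eps)\in X(\Omega)$ by
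\[
w_\eps:=w_{x_j,r_j}\ \text{ in }Q_j,\qquad w_\eps:=\hat w\ \text{ in }V .
\]
Its jump on $\partial Q_j$ is at most $|w_{x_j}-w^{\tout}|+\eta$. Hence \eqref{glue}, \eqref{good1}, and \eqref{good3} yield
\begin{equation}\label{upper}
F(\chi_\eps,u_\eps)\le\int_\Omega e\,\de\sigma+C\eps(1+\lambda(\Omega)).
\end{equation}

It remains to check the convergences in \eqref{relaxed} as $\eps\to0$. By \eqref{good2} and the choice of $\eta$, we have $\|w_\eps-w\|_{L^1}\le\eps(1+\lambda(\Omega))$. By \eqref{coercive} and \eqref{upper}, $|D\chi_\eps|(\Omega)$ and $\|\nabla u_\eps\|_{L^p}$ are bounded. In particular $\chi_\eps\wsto\chi$ in $BV$. Finally, let $\varphi\in C_c^1(\Omega)$. Comparing $\varphi$ with $\varphi(x_j)$ on each $Q_j$, and using \eqref{good2} and \eqref{rest}, we get
\[
\bigg|\int_\Omega\varphi\,(\nabla u_\eps-G)\,\de x\bigg|
\le\eps\|\varphi\|_{L^\infty}(1+\lambda(\Omega))+\eps\|\nabla\varphi\|_{L^\infty}\|\nabla u_\eps-G\|_{L^1}\to0 .
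\]
Together with the $L^p$ bound, this gives $\nabla u_\eps\wto G$ in $L^p$. Thus $(\chi_\eps,u_\eps)$ is admissible in \eqref{relaxed} along any sequence $\eps\to0$, and \eqref{upper} proves ``$\le$'' in \eqref{rep}. \qed

\begin{thebibliography}{99}

\bibitem{Al} G. Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. \textbf{100} (1991), 110--118.

\bibitem{A} L. Ambrosio, \emph{Existence theory for a new class of variational problems}, Arch. Rational Mech. Anal. \textbf{111} (1990), 291--322.

\bibitem{AB} L. Ambrosio and G. Buttazzo, \emph{An optimal design problem with perimeter penalization}, Calc. Var. Partial Differential Equations \textbf{1} (1993), 55--69.

\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BMZ1} A. C. Barroso, J. Matias, and E. Zappale, \emph{A global method for relaxation for multi-levelled structured deformations}, NoDEA Nonlinear Differential Equations Appl. (2024); arXiv:2309.09307.

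\bibitem{BMZ2} A. C. Barroso, J. Matias, and E. Zappale, \emph{Multi-level structured deformations: relaxation via a global method approach}, Commun. Math. Anal. Appl. \textbf{4} (2025), 368--391.

\bibitem{BFM} G. Bouchitt\'e, I. Fonseca, and L. Mascarenhas, \emph{A global method for relaxation}, Arch. Rational Mech. Anal. \textbf{145} (1998), 51--98.

\bibitem{CF} R. Choksi and I. Fonseca, \emph{Bulk and interfacial energy densities for structured deformations of continua}, Arch. Rational Mech. Anal. \textbf{138} (1997), 37--103.

\bibitem{CFI} S. Conti, M. Focardi, and F. Iurlano, \emph{Superlinear free-discontinuity models: relaxation and phase-field approximation}, arXiv:2505.00852.

\bibitem{DZ} L. D'Elia and E. Zappale, \emph{Towards a unified treatment of structured deformations theories}, arXiv:2611.30539.

\bibitem{DO} G. Del Piero and D. R. Owen, \emph{Structured deformations of continua}, Arch. Rational Mech. Anal. \textbf{124} (1993), 99--155.

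\bibitem{DF} D. Donati and M. Friedrich, \emph{Structured deformations for energies with general surface terms}, arXiv:2606.10556.

\bibitem{FL} I. Fonseca and G. Leoni, \emph{Modern Methods in the Calculus of Variations: $L^p$ Spaces}, Springer, 2007.

\bibitem{FM1} I. Fonseca and S. M\"uller, \emph{Quasi-convex integrands and lower semicontinuity in $L^1$}, SIAM J. Math. Anal. \textbf{23} (1992), 1081--1098.

\bibitem{FM2} I. Fonseca and S. M\"uller, \emph{Relaxation of quasiconvex functionals in $BV(\Omega,\R^p)$ for integrands $f(x,u,\nabla u)$}, Arch. Rational Mech. Anal. \textbf{123} (1993), 1--49.

\bibitem{KS} R. V. Kohn and G. Strang, \emph{Optimal design and relaxation of variational problems, I}, Comm. Pure Appl. Math. \textbf{39} (1986), 113--137.

\bibitem{L} C. J. Larsen, \emph{Quasiconvexification in $W^{1,1}$ and optimal jump microstructure in $BV$ relaxation}, SIAM J. Math. Anal. \textbf{29} (1998), 823--848.

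\bibitem{MMZ} J. Matias, M. Morandotti, and E. Zappale, \emph{Optimal design of fractured media with prescribed macroscopic strain}, J. Math. Anal. Appl. \textbf{449} (2017), 1094--1132. Statements and numbering refer to the preprint arXiv:1607.08728.

\bibitem{M} A. P. Morse, \emph{Perfect blankets}, Trans. Amer. Math. Soc. \textbf{61} (1947), 418--442.

\end{thebibliography}

\end{document}
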